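\documentclass[12pt,a4paper]{article}
\usepackage{times}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Ae}{\hat{A}}
\newcommand{\Be}{\hat{B}}
\newcommand{\Ce}{\hat{C}}
\newcommand{\Ge}{\hat{G}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\xto}{\tilde{x}_o}
\newcommand{\xth}{\tilde{x}_h}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Neglected Dynamics in Intermittent Control:\\ the Mirror Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
The tolerance of intermittent control to neglected dynamics is analysed for an unstable linear model whose fastest-growing poles are simple and have real part $\mu$. The neglected dynamics are additive, may be nonlinear and time-varying, and forget their input at rate $\alpha$. If $\alpha>\mu$, the standard intermittent controller tolerates neglected dynamics of any prescribed gain, provided that its design poles are faster than $\alpha$ and its minimum interval is long enough. If $\alpha\le\mu$, the gain tolerated by any causal controller is bounded by a constant. For single-input single-output linear systems with distinct modes, necessary and sufficient conditions are derived for the closed-loop eigenvalues to tend to zero as the interval grows.
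\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}
An intermittent controller observes continuously but uses its observations only at isolated instants. In between, the control signal follows an open-loop trajectory computed from a model. Controllers of this kind have been proposed as an account of human motor control \citep{GawLorLakGol11,GawGolLor15} and as an engineering method \citep{MonAnt03,GawWan09,Mir17}.

\citet{Gaw17} examined what happens when the model of an unstable system is wrong. He related limit cycles of the event-driven loop to the critical interval at which the clock-driven loop loses stability. His last example contains a surprise, which is reported but not explained: a neglected resonance destabilises the underlying continuous design, yet the intermittent controller keeps the system bounded. This suggests the question treated here. \emph{How much neglected dynamics can an intermittent controller tolerate, and of what kind?}

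Let $\mu>0$ be the largest real part of the poles, and call $\re s=-\mu$ the \emph{mirror line}. The answer is that dynamics to the left of this line can be neglected however large they are, whereas dynamics on or to the right of it cannot in general. In the first three results below, the actual system is the model plus neglected dynamics of gain $\rho$ whose memory fades at rate $\alpha$. Thus the unstable part of the model is exact. The model may be multivariable, and its poles with real part $\mu$ are simple.
\begin{enumerate}
\item If $\alpha>\mu$ and the design poles are faster than $\alpha$, then the standard intermittent controller with minimum interval $\Delta$ tolerates a gain $\rho$ of order $e^{(\alpha-\mu)\Delta}$. Leaving an unstable system in open loop for longer therefore \emph{increases} this margin without limit. The event-driven controller has no limit cycle: only $O(\log T)$ events occur by time $T$ (Theorem~\ref{thm:tolerance}).
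\item If $\alpha\le\mu$, and the neglected dynamics may be nonlinear and time-varying, then no causal controller tolerates a gain above an explicit constant. This includes continuous, nonlinear and adaptive controllers (Theorem~\ref{thm:any}).
\item If $\mu$ is itself a pole, then continuous linear time-invariant controllers have a bounded margin for every $\alpha$, and no linear clock-driven controller improves on the order $e^{(\alpha-\mu)\Delta}$ (Theorem~\ref{thm:linear}).
\item For a single-input single-output linear system with distinct modes, which need share no pole with the model, two explicit conditions decide whether the closed-loop eigenvalues tend to zero as $\Delta\to\infty$ (Theorem~\ref{thm:exact}).
\end{enumerate}

The closest earlier work is the error analysis of \citet{GawWan11} and \citet{Gaw17} and the eigenvalue test of \citet{MonAnt03}. With an inexact model, these test one system at one interval. \citet{Mir17} shows that, with an exact model, this architecture retains stability under intermittent sampling. Destabilisation by neglected stable modes is the spillover of \citet{Bal78}. It is usually avoided by adding modes to the observer until the remainder is small \citep{KatFri20}, or by using a full infinite-dimensional observer, as in the event-triggered designs of \citet{Bal26}. No smallness is needed here.

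Periodic controllers are known to improve gain margins and to stabilise finite families of systems \citep{KhaPooTan85}, and nonlinear dynamic state feedback stabilises compact families of stabilisable discrete-time linear systems \citep{Sha26}. On the other hand, nonlinear or time-varying control does not enlarge the margin against nonlinear or time-varying perturbations that are bounded only in unweighted gain \citep{PooTin87,KhaGeoPas87}. That is the case $\alpha=0$. Theorems~\ref{thm:tolerance} and~\ref{thm:any} locate the exact rate of forgetting beyond which the achievable margin is infinite; I have not found this threshold in the literature. Two familiar ideas lie behind it. Waiting for the effect of an action to pass is the principle of act-and-wait control \citep{Ins06}. The comparison of $\alpha$ with $\mu$ is that of the saddle quantity of a homoclinic orbit \citep{Kuz04}, and such orbits arise in intermittent control with an exact model \citep{GawLorGolLak14}.

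\S~\ref{sec:background} defines the controller and the neglected dynamics. \S~\ref{sec:tolerance} proves the positive result and \S~\ref{sec:limits} the converse results. \S~\ref{sec:eigen} treats individual linear systems, \S~\ref{sec:examples} works two examples and \S~\ref{sec:conclusion} draws conclusions.

\section{Background}\label{sec:background}
This section fixes the notation. The controller is that of \citet{Gaw17}; a full account is given by \citet{GawGolLor15}.

\subsection{Continuous Control}
The design is based on a controllable and observable model $(\Ae,\Be,\Ce)$ with transfer function $\Ge$. The gains $k$ and $L$ are chosen so that
\begin{equation}
A_c=\Ae-\Be k,\qquad A_o=\Ae-L\Ce
\end{equation}
are stable. The eigenvalues of these two matrices are the \emph{design poles}. With control signal $u$ and measured output $y$, the observer is
\begin{equation}\label{eq:obs}
\dot x_o=A_ox_o+\Be u+Ly .
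\end{equation}
The underlying continuous design is $u=-kx_o$.

\subsection{Intermittent Control}
Feedback occurs at times $0=t_0<t_1<\dots$, separated by intervals $\Delta_i=t_{i+1}-t_i$. The control signal comes from the system-matched hold
\begin{equation}\label{eq:hold}
\dot x_h=A_cx_h,\qquad x_h(t_i)=x_o(t_i),\qquad u=-kx_h .
\end{equation}
Let $\ee=x_h-x_o$ and $|\ee|_Q^2=\ee^TQ\ee$, where $Q$ is taken to be positive definite. Given $\Delta>0$ and a threshold $q>0$, there are two ways to generate the times $t_i$:
\begin{description}
\item[Clock-driven.] $\Delta_i=\Delta$ for every $i$.
\item[Event-driven.] $t_{i+1}$ is the first $t\ge t_i+\Delta$ with $|\ee(t^-)|_Q\ge q$. If there is no such time, $\Delta_i=\infty$ and the events cease.
\end{description}
In both cases $\Delta$ is the minimum interval.

\subsection{Neglected Dynamics}
In \S~\ref{sec:tolerance} and \S~\ref{sec:limits} the actual system is
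\begin{equation}\label{eq:sys}
\dot x=\Ae x+\Be u,\qquad y=\Ce x+w,
\end{equation}
where $w$ is the output of the neglected dynamics. Signals are measured in the exponentially weighted norm used in robust adaptive control \citep{IoaSun96}:
\[
\|u\|_{\alpha,T}^2=\int_0^Te^{2\alpha t}|u(t)|^2\,dt .
\]
For $\alpha\ge0$ and $\rho>0$, the signal $w$ is \emph{of class} $(\alpha,\rho)$ if there is a constant $w_0\ge0$ such that
\begin{equation}\label{eq:class}
\|w\|_{\alpha,T}^2\le\rho^2\|u\|_{\alpha,T}^2+w_0^2\qquad\text{for all }T\ge0 .
\end{equation}
A controller \emph{tolerates} $(\alpha,\rho)$ if $x$ is bounded on every closed-loop solution satisfying \eqref{eq:class}.

For example, \eqref{eq:class} holds if $w$ is the response to $u$ of a transfer function that is analytic, with supremum norm less than $\rho$, in $\re s>-\alpha$. The constant $w_0$ absorbs any free response of finite weighted norm. The order is unrestricted, and delays, nonlinearities and time variation are all permitted by \eqref{eq:class}.

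\begin{assumption}\label{ass:pole}
The largest real part $\mu$ of the eigenvalues of $\Ae$ is positive, and the eigenvalues with real part $\mu$ are simple.
\end{assumption}

Let $\lambda_1$ be such an eigenvalue, with right and left eigenvectors $v$ and $\ell$ satisfying $\ell v=1$; these are taken real if $\lambda_1$ is real. Put
\begin{equation}\label{eq:mode}
x_1=\ell x,\qquad B_1=\ell\Be,\qquad C_1=\Ce v,\qquad R=|C_1||B_1|>0 .
\end{equation}
Then $\dot x_1=\lambda_1x_1+B_1u$, and $R$ is the norm of the residue of $\Ge$ at $\lambda_1$.

\section{Tolerance analysis}\label{sec:tolerance}
Throughout this section Assumption~\ref{ass:pole} holds, $\alpha>\mu$, and all design poles have real part less than $-\alpha$. The letter $c$ denotes constants that depend only on the model and on $k$, $L$, $Q$ and $\alpha$.

\subsection{Error equations}
Following \citet{GawWan11}, let $\xto=x_o-x$ and $\xth=x_h-x$. Equations \eqref{eq:obs}--\eqref{eq:sys} give
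\[
\dot{\tilde x}_o=A_o\xto+Lw,\qquad \dot{\tilde x}_h=\Ae\xth,\qquad \xth(t_i)=\xto(t_i).
\]
Hence, for $0\le\tau<\Delta_i$,
\begin{equation}\label{eq:e}
\ee(t_i+\tau)=e^{\Ae\tau}\xto(t_i)-\xto(t_i+\tau).
\end{equation}
Let $z_0=x_o(0)$, and for $i\ge1$ let $z_i=-\ee(t_i^-)$ be the jump in the hold state. Then
\[
x_h(t)=\sum_{t_j\le t}e^{A_c(t-t_j)}z_j .
\]
The matrices $A_c+\alpha I$ and $A_o+\alpha I$ are stable, so the triangle and Cauchy--Schwarz inequalities give
\begin{align}
\|u\|_{\alpha,t}&\le c\sum_{t_j<t}e^{\alpha t_j}|z_j|,\label{eq:ubound}\\
|\xto(t)|&\le ce^{-\alpha t}\bigl(|\xto(0)|+\|w\|_{\alpha,t}\bigr).\label{eq:obound}
\end{align}
Summarise the past by the number
\[
X_i=e^{-\alpha t_i}\Bigl(|\xto(0)|+w_0+\sum_{j\le i}e^{\alpha t_j}|z_j|\Bigr).
\]
Combining \eqref{eq:class}, \eqref{eq:ubound} and \eqref{eq:obound},
\begin{equation}\label{eq:decay}
|x_h(t_i+\tau)|+|\xto(t_i+\tau)|\le c(1+\rho)e^{-\alpha\tau}X_i,\qquad 0\le\tau<\Delta_i .
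\end{equation}
The observer error is continuous, so $\xto(t_i)$ can be estimated from the \emph{preceding} interval. Also $\|e^{\Ae\tau}\|\le ce^{\mu\tau}$ and $X_{i+1}=e^{-\alpha\Delta_i}X_i+|z_{i+1}|$. Using \eqref{eq:e}, it follows for $i\ge1$ that
\begin{align}
|\ee(t_i+\tau)|_Q&\le c_1\bigl(e^{-\delta\tau}X_i+e^{\mu\tau-\alpha\Delta_{i-1}}X_{i-1}\bigr),\label{eq:I}\\
X_{i+1}&\le c_2\bigl(e^{-\delta\Delta_i}X_i+|\ee(t_{i+1}^-)|_Q\bigr),\label{eq:II}
\end{align}
with $\delta=\alpha$, $c_1=c(1+\rho)$ and $c_2=c$.

The last term of \eqref{eq:I} explains the mirror line. A control action excites the neglected dynamics, which decay for one interval before they corrupt the next sample. The resulting error grows for one further interval before it is corrected.

\subsection{Intermittent intervals}
The following lemma is stated for general $\delta$ because it is used again in \S~\ref{sec:eigen}.

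\begin{lemma}\label{lem:intervals}
Suppose that \eqref{eq:I} and \eqref{eq:II} hold for non-negative numbers $X_i$, with $\alpha>\mu>0$, $\delta>0$ and $c_1,c_2\ge1$. Suppose also that
\[
8c_1c_2\theta\le1,\qquad\text{where }\theta=\max\bigl(e^{-\delta\Delta},e^{(\mu-\alpha)\Delta}\bigr).
\]
Under clock-driven control, $X_i\to0$ geometrically. Under event-driven control, $\limsup_{t\to\infty}|\ee(t)|_Q\le4c_1c_2q$ and, if there are infinitely many events,
\[
\limsup X_i\le2c_2q,\qquad \liminf\Delta_i/\Delta_{i-1}\ge\alpha/\mu .
\]
\end{lemma}

\begin{proof}
If $\Delta_i=\Delta$ then, because $\Delta_{i-1}\ge\Delta$,
\[
X_{i+1}\le3c_1c_2\theta\max(X_i,X_{i-1})\le\tfrac12\max(X_i,X_{i-1}).
\]
This settles the clock-driven case.

In the event-driven case, if the events cease then eventually $|\ee|_Q<q$. Suppose that they do not. When $\Delta_i>\Delta$, continuity gives $|\ee(t_{i+1}^-)|_Q=q$. Thus every interval satisfies $X_{i+1}\le\frac12\max(X_i,X_{i-1})+c_2q$, and so $\limsup X_i\le2c_2q$. The bound on $\ee$ follows from \eqref{eq:I} when $\tau<\Delta$, and from the event rule when $\tau\ge\Delta$.

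For large $i$, both $X_i$ and $X_{i-1}$ are at most $3c_2q$. Each event requires $|\ee|_Q\ge q$, so \eqref{eq:I} gives
\[
e^{\mu\Delta_i-\alpha\Delta_{i-1}}\ge\frac1{3c_1c_2}-\theta\ge\frac53\theta\ge\frac53e^{(\mu-\alpha)\Delta}.
\]
That is, $\mu(\Delta_i-\Delta)\ge\alpha(\Delta_{i-1}-\Delta)+\ln(5/3)$. Hence $\Delta_i\to\infty$, with the stated ratio.
\end{proof}

Here $\delta=\alpha$, so $\theta=e^{(\mu-\alpha)\Delta}$. Since $x=x_h-\ee-\xto$, Lemma~\ref{lem:intervals} together with \eqref{eq:decay} and \eqref{eq:I} proves the first result.

\begin{theorem}\label{thm:tolerance}
Let Assumption~\ref{ass:pole} hold, let $\alpha>\mu$, and let the design poles have real part less than $-\alpha$. There is a constant $K$, depending only on the model, $k$, $L$, $Q$ and $\alpha$, with the following property. If
\begin{equation}\label{eq:margin}
K(1+\rho)\le e^{(\alpha-\mu)\Delta},
\end{equation}
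then for all initial conditions and all $w$ of class $(\alpha,\rho)$:
\begin{enumerate}
\item[(a)] under clock-driven control, $x$, $x_o$ and $x_h$ tend to zero exponentially;
\item[(b)] under event-driven control, $\limsup|x(t)|\le K(1+\rho)q$, and either the events cease or $\liminf\Delta_i/\Delta_{i-1}\ge\alpha/\mu$. In particular there are $O(\log T)$ events in $[0,T]$, and there is no limit cycle containing events.
\end{enumerate}
\end{theorem}

The model and the gains do not depend on $\rho$. Only the interval changes, and it grows as $\ln\rho/(\alpha-\mu)$.

\section{Limits of tolerance}\label{sec:limits}
This section shows that no choice of controller can relax the condition $\alpha>\mu$, and then examines the exponent in \eqref{eq:margin}. Assumption~\ref{ass:pole} holds throughout.

\subsection{Arbitrary controllers}
A \emph{causal controller} is any deterministic rule that determines $u$ on $[0,t)$ from $y$ on $[0,t)$ and makes the loop well posed. Well posed means that, given $x(0)$ and a piecewise continuous $w$, there is exactly one solution on each bounded interval $[0,t)$, and $u$ is square integrable there.

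The plan is to make the output look as if the state had received a sequence of ever larger kicks. Each kick forces the controller to act, and by \eqref{eq:class} this action pays for the next kick. Adversarial constructions of this general kind are used by \citet{XieGuo00} for a different class of uncertainty. The difficulty here is that a kick has to be paid for \emph{before} it appears. The next lemma finds a time at which this is possible.

\begin{lemma}\label{lem:kick}
Let $f\ge0$ be locally square integrable on $[0,\infty)$, and let $N(\tau)=(1+\|f\|_{\mu,\tau}^2)^{1/2}$. Then either
\begin{equation}\label{eq:weak}
\int_0^\infty e^{-\mu t}f(t)\,dt\le228/\sqrt\mu ,
\end{equation}
or there is an $s\ge0$ such that
\begin{equation}\label{eq:strong}
N(\tau)\ge8e^{2\mu\tau-\mu s}\qquad\text{for }0\le\tau\le s .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no $s$ satisfies \eqref{eq:strong}. Let $T_m$ be the first time at which $N=2^m$, with $T_m=\infty$ if there is none. Then $T_0=0$ and $T_m\to\infty$.

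Take $m\ge3$ with $T_m$ finite, and define $s$ by $e^{\mu s}=2^{m-3}$. For some $\tau\le s$,
\[
N(\tau)<8e^{2\mu\tau-\mu s}\le2^m .
\]
Choose $j=j(m)\in\{1,\dots,m\}$ with $2^{j-1}\le N(\tau)<2^j$. Then $\tau<T_j\le T_m$, and therefore
\[
2^me^{-2\mu T_m}\le2^me^{-2\mu T_j}<2^{7-j}.
\]
For fixed $j$, the middle expressions are distinct terms of a geometric progression with ratio $2$, so their sum is less than $2^{8-j}$. Summing over $j$, and adding the terms $m=0,1,2$, gives $\sum_m2^me^{-2\mu T_m}\le263$.

By the Cauchy--Schwarz inequality,
\[
\int_{T_m}^{T_{m+1}}e^{-2\mu t}\,e^{\mu t}f(t)\,dt\le\frac{e^{-2\mu T_m}}{2\sqrt\mu}\,\sqrt3\;2^m .
\]
Summing over $m$ gives \eqref{eq:weak}.
\end{proof}

\subsubsection*{Kicks as neglected dynamics}
Put $g(d)=dv$, with $d$ real, if $\lambda_1$ is real, and $g(d)=2\re(dv)$ otherwise. In both cases $\ell g(d)=d$ and $|\Ce e^{\Ae t}g(d)|\le2|C_1||d|e^{\mu t}$ for all real $t$.

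Connect the controller to a fictitious copy of the model with state $\bar x$, output $y=\Ce\bar x$ and $\bar x(0^-)=0$. Let $\bar x$ jump by $g(d_n)$ at times $0=s_0<s_1<\dots$, and define
\begin{equation}\label{eq:disguise}
x(t)=\bar x(t)+\sum_{s_m>t}e^{\Ae(t-s_m)}g(d_m),\qquad w=\Ce(\bar x-x).
\end{equation}
Then $x$ has no jumps and satisfies \eqref{eq:sys} with the same $u$ and $y$. By well-posedness, the fictitious loop has a unique solution for any finite set of kicks, and adding a later kick does not alter $\bar x$ or $u$ before that kick.

\subsubsection*{Choice of the kicks}
Put $\sigma=250|B_1|/\sqrt\mu$. Given $s_n$, take $|d_n|=2^n$ and choose the phase of $d_n$ so that $|\ell\bar x(s_n)|\ge2^n$. Let $u$ be the control that results if there are no further kicks, and apply Lemma~\ref{lem:kick} to
\[
f(t)=\sigma2^{-n}|u(s_n+t)| .
\]
If \eqref{eq:weak} holds, stop. Then $x=\bar x$ after $s_n$, and
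\[
|x_1(s_n+\tau)|\ge2^ne^{\mu\tau}\bigl(1-\tfrac{228}{250}\bigr),
\]
so $x$ is unbounded.

Otherwise put $s_{n+1}=s_n+s$, where $s$ satisfies \eqref{eq:strong}. Taking $\tau=0$ there shows that $e^{\mu s}\ge8$. If the construction never stops, then $s_n\to\infty$, the sum in \eqref{eq:disguise} converges, and by causality \eqref{eq:disguise} is again a closed-loop solution. Moreover
\[
|x_1(s_n)|\ge2^n-\sum_{m>n}2^m8^{n-m}=\tfrac23\,2^n ,
\]
so $x$ is unbounded in this case too.

\subsubsection*{Size of the neglected dynamics}
It remains to verify \eqref{eq:class}. The kick at $s_0$ does not contribute to $w$. Integrating the other terms of \eqref{eq:disguise} separately,
\begin{equation}\label{eq:wsum}
\|w\|_{\mu,T}\le\frac{|C_1|}{\sqrt\mu}\sum_{m\ge1}W_m(T),\qquad
W_m(T)=2^me^{2\mu\min(T,s_m)-\mu s_m}.
\end{equation}
Let $P(T)=(1+\sigma^2\|u\|_{\mu,T}^2)^{1/2}$. Suppose that $P(s_n)\ge2^ne^{\mu s_n}$, as is true for $n=0$. For $s_n\le T\le s_{n+1}$, the definition of $f$ and \eqref{eq:strong} give
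\begin{equation}\label{eq:paid}
P(T)\ge2^ne^{\mu s_n}N(T-s_n)\ge4W_{n+1}(T).
\end{equation}
Setting $T=s_{n+1}$ continues the induction.

Now let $s_n$ be the last kick time not exceeding $T$. The terms of \eqref{eq:wsum} with $1\le m\le n$ increase by a factor of at least $16$ at each step, and those with $m>n$ decrease by a factor of at least $4$. By \eqref{eq:paid} and the monotonicity of $P$, the largest term in each group is at most $P(T)/4$. Hence
\[
\sum_{m\ge1}W_m(T)\le\Bigl(\frac{16}{15}+\frac43\Bigr)\frac{P(T)}4=\frac35P(T).
\]
Thus \eqref{eq:class} holds with $\alpha=\mu$ and $\rho=\frac35|C_1|\sigma/\sqrt\mu=150R/\mu$.

Finally let $\alpha<\mu$, and put $\Psi(T)=w_0^2+\rho^2\|u\|_{\mu,T}^2-\|w\|_{\mu,T}^2\ge0$. Integration by parts gives
\[
\rho^2\|u\|_{\alpha,T}^2-\|w\|_{\alpha,T}^2=\int_0^Te^{-2(\mu-\alpha)t}\,d\Psi(t)\ge-\Psi(0)=-w_0^2 .
\]
So the same $w$ is of class $(\alpha,\rho)$. This proves the second result.

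\begin{theorem}\label{thm:any}
Let Assumption~\ref{ass:pole} hold. If $0\le\alpha\le\mu$ and $\rho\ge150R/\mu$, no causal controller tolerates $(\alpha,\rho)$. Consequently, by Theorem~\ref{thm:tolerance}, every gain $\rho$ is tolerated by some causal controller if and only if $\alpha>\mu$.
\end{theorem}

The destabilising $w$ is produced by a causal system that obeys \eqref{eq:class} for every input: it emits $w$ for as long as its input agrees with $u$, and zero afterwards. This system is nonlinear and time-varying. Theorem~\ref{thm:any} makes no claim about the subclass of linear time-invariant errors.

\subsection{Linear controllers}
Suppose now that $\lambda_1=\mu$ is real. Sharper bounds then hold for linear controllers, and they need only linear time-invariant errors. The method adapts the gain-margin argument of \citet{Tan80}.

Let $\Omega$ be the complex plane without the real points of modulus at least one. The function $\psi(z)=z/(1+\sqrt{1-z^2})$ maps $\Omega$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)=1/2$. Note also that every linear loop has the solution
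\begin{equation}\label{eq:blind}
w=C_1e^{\mu t},\qquad x=-ve^{\mu t},\qquad y=0,\qquad u=0,
\end{equation}
in which the controller state is zero. Each controller below is assumed to stabilise the model exponentially and to tolerate $(\alpha,\rho)$.

\subsubsection*{Continuous controllers}
Take a finite-dimensional linear time-invariant controller. Put $w=C_1\omega$, and let $Y(s)$ be the closed-loop transfer function from $\omega$ to $B_1u$. The transfer function from $\omega$ to $x_1$ is $Y(s)/(s-\mu)$. It is analytic in $\re s>0$ and, by \eqref{eq:blind}, equals $-1$ at $s=\mu$. So $Y(\mu)=0$ and $Y'(\mu)=-1$.

For real $\epsilon$ with $|\epsilon|\le\rho/R$, the error $w=\epsilon C_1B_1u$ is of class $(\alpha,\rho)$. If $\epsilon Y(s)=1$ with $\re s>0$, there is a solution proportional to $e^{st}$ with $B_1u\ne0$, and hence with $x$ unbounded. Therefore $\psi(\rho Y/R)$ maps the right half-plane into the unit disc. By Schwarz's lemma its derivative at $\mu$ has modulus at most $1/(2\mu)$, which gives $\rho\le R/\mu$.

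\subsubsection*{Clock-driven controllers}
A \emph{linear clock-driven controller} with interval $\Delta$ has the form
\begin{equation}\label{eq:general}
u(t_i+\tau)=H(\tau)\xi_i,\qquad \xi_{i+1}=F\xi_i+\int_0^\Delta V(\tau)y(t_i+\tau)\,d\tau ,
\end{equation}
with bounded $H$ and $V$ and a state $\xi_i$ of any finite dimension $n_\xi$. The controller of \S~\ref{sec:background} is a special case with $\xi_i=x_o(t_i)$.

Consider the error $w=\epsilon\mathcal Nu$, where $\mathcal N$ is the unstable mode truncated after one interval:
\[
(\mathcal Nu)(t)=C_1\int_{t-\Delta}^te^{\mu(t-t')}B_1u(t')\,dt' .
\]
By Young's inequality this error is of class $(\alpha,\rho)$ whenever
\begin{equation}\label{eq:eps}
|\epsilon|<\epsilon_0=\frac{\rho(\alpha+\mu)}{R\,(e^{(\alpha+\mu)\Delta}-1)} .
\end{equation}
The contribution of $u$ before time zero is absorbed in $w_0$.

Fix $0<|\zeta|<1$ and a vector $\xi$. Let $u^\circ$ be the signal that $H$ generates from the sequence $\zeta^{-i}\xi$, and apply $w=\mathcal Nu^\circ$ to the loop as an \emph{external} input. Exactly one response is multiplied by $1/\zeta$ over each interval. Its state at $t=0$ is $\zeta(I-\zeta\phi_0)^{-1}$ times a vector that is linear in $\xi$ and affine in $\zeta$, where $\phi_0$ is the stable transition matrix of the loop. The controller part of this state is therefore $Y(\zeta)\xi$, for a matrix $Y$ that is analytic in the unit disc and has $Y(0)=0$.

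Put $a=e^{\mu\Delta}$ and $\pi=\int_0^\Delta e^{\mu(\Delta-\tau)}B_1H(\tau)\,d\tau$, so that $x_1(t_{i+1})=ax_1(t_i)+\pi\xi_i$. Stability requires $\pi\ne0$, and the response just described satisfies
\begin{equation}\label{eq:x1}
(1-a\zeta)x_1(0)=\zeta\pi Y(\zeta)\xi .
\end{equation}
When $\zeta=1/a$, the signal $e^{-\mu t}u^\circ(t)$ has period $\Delta$, so $w=C_1e^{\mu t}\pi\xi/a$. By \eqref{eq:blind}, $Y(1/a)=0$ and $x_1(0)=-\pi\xi/a$. Write $Y=(1-a\zeta)S$ and let $\zeta\to1/a$ in \eqref{eq:x1}. This gives $\pi S(1/a)=-\pi$, so $S(1/a)$ has the eigenvalue $-1$.

If $\epsilon Y(\zeta)$ has the eigenvalue $1$, the loop with $w=\epsilon\mathcal Nu$ has a solution that grows by $1/\zeta$ per interval. In this solution $w$ is not identically zero, so neither is $B_1u$, and $x$ is unbounded. Hence, for $0<\epsilon<\epsilon_0$, the eigenvalues of $\epsilon Y(\zeta)$ lie in $\Omega$, and the matrix function
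\[
Z(\zeta)=\frac{a-\zeta}{\zeta(1-a\zeta)}\,\psi\bigl(\epsilon Y(\zeta)\bigr)
\]
is analytic in the unit disc. The modulus of the scalar factor tends to one at the unit circle. The maximum principle therefore gives $|\tr Z(\zeta)^m|\le n_\xi$ for all $m\ge1$, so $Z(\zeta)$ has spectral radius at most one. But $Z(1/a)=\frac12\epsilon(a^2-1)S(1/a)$, and thus $\epsilon_0\le2/(a^2-1)$. With \eqref{eq:eps}, this proves the third result.

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{ass:pole} hold with $\lambda_1=\mu$ real. Suppose that a controller stabilises the model exponentially and tolerates $(\alpha,\rho)$.
\begin{enumerate}
\item[(a)] If it is a finite-dimensional continuous linear time-invariant controller, then $\rho\le R/\mu$.
\item[(b)] If it has the form \eqref{eq:general}, then
\[
\rho\le\frac{2R}{\alpha+\mu}\,\frac{e^{(\alpha+\mu)\Delta}-1}{e^{2\mu\Delta}-1}.
\]
\end{enumerate}
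\end{theorem}

The bound in (b) has order $e^{(\alpha-\mu)\Delta}$ for large $\Delta$. In the setting of Theorem~\ref{thm:tolerance}, the system-matched hold therefore attains it to within a constant factor.

\section{Eigenstructure analysis}\label{sec:eigen}
The preceding results concern classes of errors. This section treats one linear system at a time, and no longer assumes that it shares any poles with the model.

The model and the actual system now have one input and one output. The actual system $G$ has a minimal realisation $(A,B,C,D)$ of any order, with state $x$. In this section $\mu$ is the largest real part of the poles of $G$, and is assumed positive. The \emph{modes} $\lambda_j$ are the poles of $G$ together with the design poles. Assumption~\ref{ass:pole} is replaced by the following.

\begin{assumption}\label{ass:modes}
The modes, counted with multiplicity, are distinct, and no design pole is an eigenvalue of $\Ae$.
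\end{assumption}

A mode is \emph{active} if it is a pole of $G$, or a design pole at which $G\ne\Ge$. Two rational functions, which depend only on the design, will be needed:
\begin{equation}
\kappa(s)=k(sI-A_c)^{-1}(sI-A_o)^{-1}L,\qquad
\gamma(s)=\frac1{k(sI-\Ae)^{-1}L}.
\end{equation}
The value $\gamma=\infty$ is allowed.

\subsection{The reset matrix}
Between samples, $X=(x,x_o,x_h)$ satisfies $\dot X=\cA X$, and the eigenvalues of $\cA$ are the modes. Write $\ee=\cC X$ and $J=(0\;\;0\;\;I)^T$. At a sample, $X$ is multiplied by $E=I-J\cC$. The transition matrix $\phi(\Delta)$ of the clock-driven loop, acting on $(x,x_o)$, has the same non-zero eigenvalues as $Ee^{\cA\Delta}$.

Use a basis in which $\cA$ is the diagonal matrix $\Lambda$. If $J_j$ are the rows of $J$ and $\cC_j$ the columns of $\cC$, then
\begin{equation}\label{eq:E}
E_{jl}=\delta_{jl}-J_j\cC_l ,
\end{equation}
and $\cC_jJ_j$ is the residue at $\lambda_j$ of $M(s)=\cC(sI-\cA)^{-1}J$. From \eqref{eq:obs} and \eqref{eq:hold},
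\begin{align}
M(s)&=\bigl[I+(sI-A_o)^{-1}(\Be+LG)k\bigr](sI-A_c)^{-1}\label{eq:M1}\\
&=(sI-\Ae)^{-1}+(G-\Ge)\,(sI-A_o)^{-1}Lk(sI-A_c)^{-1}.\label{eq:M2}
\end{align}
The second line uses $(sI-A_o)^{-1}(\Be+L\Ge)=(sI-\Ae)^{-1}\Be$.

Let $\hat\chi$, $\chi_o$ and $\chi_c$ be the characteristic polynomials of $\Ae$, $A_o$ and $A_c$, and put
\[
f_o(s)=\adj(sI-\Ae)L,\qquad f_c(s)=k\adj(sI-\Ae),\qquad p(s)=kf_o(s).
\]
The formula for the inverse of a rank-one update gives $(sI-A_o)^{-1}L=f_o/\chi_o$ and $k(sI-A_c)^{-1}=f_c/\chi_c$. An eigenvalue of $\Ae$ that was uncontrollable from $L$, or unobservable through $k$, would be a design pole. So $(\Ae,L,k)$ is minimal, $p$ and $\hat\chi$ are coprime, and $f_o$ and $f_c$ never vanish.

Using \eqref{eq:M1} at the poles of $G$ and \eqref{eq:M2} at the design poles,
\[
\cC_jJ_j=m_jf_o(\lambda_j)f_c(\lambda_j),
\]
where the scalar $m_j$ is non-zero exactly when $\lambda_j$ is active.

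For an inactive mode, $\cC_j=0$ or $J_j=0$. The $j$th column or row of $E$ is then that of the identity. This mode contributes the eigenvalue $e^{\lambda_j\Delta}$, which tends to zero, and its row and column can be deleted when finding the other eigenvalues.

For the active modes, scale the eigenvectors so that $\cC_j=\sqrt{m_j}f_o(\lambda_j)$ and $J_j=\sqrt{m_j}f_c(\lambda_j)$. The resolvent identity gives
\[
f_c(s)f_o(s')=\frac{p(s)\hat\chi(s')-p(s')\hat\chi(s)}{s'-s},
\]
which is symmetric in $s$ and $s'$. Thus the active block of $E$ is a complex \emph{symmetric} matrix. Since $\gamma=\hat\chi/p$, its entries satisfy
\begin{align}
E_{jl}=0&\iff\gamma(\lambda_j)=\gamma(\lambda_l)&&\text{for }j\ne l,\label{eq:off}\\
E_{jj}&=1-r_j\kappa(\lambda_j)&&\text{at a pole of $G$ with residue }r_j.\label{eq:diag}
\end{align}

\subsection{Long intervals}
Restrict $E$ and $\Lambda$ to the active modes. Let $\varrho(\Delta)$ be the spectral radius of $Ee^{\Lambda\Delta}$, and define
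\[
\beta=\max\bigl\{\tfrac12\re(\lambda_j+\lambda_l):E_{jl}\ne0\bigr\}.
\]
If $E=0$, then $\varrho=0$ and $\beta$ is taken to be $-\infty$. Otherwise it will be shown that
\begin{equation}\label{eq:rate}
0<\limsup_{\Delta\to\infty}e^{-\beta\Delta}\varrho(\Delta)<\infty .
\end{equation}
The upper bound holds because $Ee^{\Lambda\Delta}$ is similar to $e^{\Lambda\Delta/2}Ee^{\Lambda\Delta/2}$, whose entries are $O(e^{\beta\Delta})$.

For the lower bound, order the complex numbers by real part and then by imaginary part. Let $\nu$ be the largest sum $\lambda_j+\lambda_l$ with $E_{jl}\ne0$. The trace of $(Ee^{\Lambda\Delta})^{2m}$ is a sum over cyclic sequences $j_1,\dots,j_{2m}$ of the terms
\[
E_{j_1j_2}\cdots E_{j_{2m}j_1}\exp\Bigl(\frac\Delta2\sum_i(\lambda_{j_i}+\lambda_{j_{i+1}})\Bigr).
\]
A non-zero term has exponent $m\nu\Delta$ only if every consecutive pair of modes sums to $\nu$. As the modes are distinct, the sequence must then alternate between two indices, which may coincide. By symmetry of $E$, the coefficient of $e^{m\nu\Delta}$ is
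\[
\sum_{\lambda_j+\lambda_l=\nu}E_{jl}^{2m}.
\]
The power sums of finitely many numbers, not all zero, cannot all vanish, so this coefficient is non-zero for some $m\ge1$. For that $m$, the trace multiplied by $e^{-2m\beta\Delta}$ is a non-zero trigonometric sum plus decaying terms. It does not tend to zero, and \eqref{eq:rate} follows.

So the spectral radius of $\phi(\Delta)$ tends to zero exactly when $\beta<0$, and is unbounded exactly when $\beta>0$. If $\re(\lambda_j+\lambda_l)\ge0$, both modes have real part at least $-\mu$. Conversely, any such mode forms a pair of this kind with a pole of real part $\mu$. Equations \eqref{eq:off} and \eqref{eq:diag} now give the fourth result.

\begin{theorem}\label{thm:exact}
Let the model and the system be single-input single-output, with $\mu>0$, and let Assumption~\ref{ass:modes} hold. The spectral radius of $\phi(\Delta)$ tends to zero as $\Delta\to\infty$ if and only if
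\begin{enumerate}
\item[(i)] $r_j\kappa(\lambda_j)=1$ at every pole of $G$ with $\re\lambda_j\ge0$, and
\item[(ii)] $\gamma$ takes the same value at all active modes with $\re\lambda_j\ge-\mu$.
\end{enumerate}
If (i) fails at a pole with $\re\lambda_j>0$, or (ii) fails among the active modes with $\re\lambda_j>-\mu$, the spectral radius is unbounded.
\end{theorem}

No condition is placed on the poles to the left of the mirror line, or on their residues. Condition (ii) also has a direct meaning. For any real $\gamma_0$, the model
\[
(\Ae+\gamma_0Lk,\;\Be+\gamma_0L,\;\Ce+\gamma_0k),\quad\text{with direct feedthrough }\gamma_0,
\]
leads to exactly the same observer \eqref{eq:obs} and hold \eqref{eq:hold}, and its poles are the solutions of $\gamma(s)=\gamma_0$. One controller is thus matched to a whole family of models. When the common value in (ii) is finite, the condition says that the active modes on or to the right of the mirror line are all poles of one member of this family.

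\subsection{Event-driven control and inexact matching}
Conditions (i) and (ii) also remove the limit cycle, and a wide range of stable intervals survives when they hold only approximately.

\begin{corollary}\label{cor:event}
In the setting of Theorem~\ref{thm:exact}, suppose that (i) and (ii) hold and that the design poles have real part less than $-\mu$. There is a $\Delta_*$ such that:
\begin{enumerate}
\item[(a)] under event-driven control with $\Delta\ge\Delta_*$, every solution is bounded and has $O(\log T)$ events in $[0,T]$;
\item[(b)] if $(A,B,C,D)$ is perturbed by a sufficiently small amount $\epsilon$, the clock-driven loop is stable for $\Delta_*\le\Delta\le\mu^{-1}\ln(1/\epsilon)-\Delta_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the full matrix $E$, including the inactive modes, all of which lie to the left of the mirror line. Let $U$ index the modes with non-negative real part. Choose $\alpha>\mu$ and $\delta>0$ so that the modes to the left of the mirror line have real part at most $-\alpha$, and those outside $U$ have real part at most $-\delta$. Here $c$ may also depend on $G$.

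(a) Put $X_i=|X(t_i)|$. By \eqref{eq:off} and \eqref{eq:diag}, the rows $U$ of $E$ involve only modes to the left of the mirror line. At time $t_i+\tau$, the $U$ components of the state are therefore at most $ce^{\mu\tau-\alpha\Delta_{i-1}}X_{i-1}$, and the others are at most $ce^{-\delta\tau}X_i$. This gives \eqref{eq:I}. Since $E_{UU}=0$, equation \eqref{eq:E} gives $J_U\cC_U=I$. Multiplying $\ee=\cC X$ by $J_U$ then shows that
\[
|X(t_i+\tau)|\le c\bigl(|\ee(t_i+\tau)|_Q+e^{-\delta\tau}X_i\bigr).
\]
This gives \eqref{eq:II}, and the claim follows from Lemma~\ref{lem:intervals}.

(b) Every non-zero $E_{jl}$ has $\re(\lambda_j+\lambda_l)\le-2\delta'$ for some $\delta'>0$. The modes are simple, so the perturbation changes $\Lambda$ and $E$ by $O(\epsilon)$ in a smoothly varying eigenvector basis. For $\Delta\le1/\epsilon$, the perturbed matrix $e^{\Lambda\Delta/2}Ee^{\Lambda\Delta/2}$ has norm at most $c(e^{-\delta'\Delta}+\epsilon e^{\mu\Delta})$. This is less than one in the stated range if $\Delta_*$ is large.
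\end{proof}

\section{Illustrative Examples}\label{sec:examples}
Both examples can be checked by hand.

\subsection{Systems}
\begin{description}
\item[First order.] The model is $\Ae=\Be=\Ce=1$, with $k=4$ and $L=5$, so the design poles are $-3$ and $-4$. The actual system is
\[
G(s)=\frac1{s-1}+\frac b{s+\eta},\qquad b\ne0 .
\]
\item[Pendulum.] The model is $\Ge=1/(s^2-1)$, with any design that satisfies Assumption~\ref{ass:modes} and has its poles in $\re s<-1$. The actual system is
\[
G(s)=\frac{b}{s^2-1}\cdot\frac{100}{s^2+10s+100}.
\]
With $b=1$, this is the system with neglected dynamics of \citet{Gaw17}.
\end{description}

\subsection{Features to note}
\subsubsection*{First order}
\begin{enumerate}
\item Let $\eta=2$. The continuous design has characteristic polynomial $(s+2)(s+3)(s+4)+20b(s-1)$, and is unstable for $b>1.2$.
\item A unit jump in the hold state produces the observer error $-10be^{-2t}(1-e^{-t})^2$. Under clock-driven control, \eqref{eq:e} is therefore a convolution recursion for the jumps $z_i$, with decaying forcing. The moduli of its coefficients sum to at most
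\[
(1+e^\Delta)\sum_{m\ge1}10|b|e^{-2m\Delta}=\frac{10|b|}{e^\Delta-1}.
\]
The loop is thus stable for \emph{every} $\Delta>\ln(1+10|b|)$.
\item For $b=10$ the actual system has an unmodelled right half-plane zero at $8/11$. It is stabilised by every interval $\Delta\ge4.62$.
\item Now let $\eta=1/2$, which puts the neglected pole to the right of the mirror line. Since $\gamma(s)=(s-1)/20$ is one-to-one, condition (ii) fails. The spectral radius is unbounded however small $b$ is.
\end{enumerate}

\subsubsection*{Pendulum}
\begin{enumerate}
\item The resonance lies to the left of the mirror line. The pole at $-1$ lies on it, but $\gamma(1)=\gamma(-1)=0$, so (ii) holds.
\item Put $G=\Ge$ in \eqref{eq:M1} and \eqref{eq:M2} and compare the traces of the residues at $s=1$. This gives $\kappa(1)=2$, so condition (i) reads $100b/111=1$.
\item With $b=1$ the spectral radius is unbounded. This is consistent with the finite critical interval reported by \citet{Gaw17}.
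\item With $b=1.11$ all sufficiently long intervals are stable and, for a long enough minimum interval, the limit cycle disappears. An 11\% change of gain achieves this while the resonance remains unmodelled.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}
For a model with an exact unstable part and simple dominant poles, neglected dynamics of class $(\alpha,\rho)$ can be tolerated for arbitrarily large $\rho$ if and only if they fade faster than the model diverges. Whenever any controller can do this, the ordinary intermittent controller can, given fast enough design poles and a long enough interval. This provides a mechanism by which intermittent control succeeds where its own continuous design fails.

The price is accuracy at the unstable poles. A long interval suppresses fast neglected dynamics but magnifies errors in the unstable part; Corollary~\ref{cor:event}(b) gives a range of intervals that accommodates both. The effect of persistent noise has not been analysed.

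Three questions remain open. The constant $150$ in Theorem~\ref{thm:any} has not been optimised, and the best margin for $0<\alpha\le\mu$ is not determined here. Theorem~\ref{thm:exact} does not decide stability in the boundary case $\beta=0$. Finally, its proof relies on the symmetry of the reset matrix, so a multivariable version would need a different argument.

\end{document}
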